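# Monotone Inclusions with Nonsmoothness of Finite Rank: A Bundle Method and Nearly Matching Cube-Root Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities for a maximal monotone operator $T$ on a convex set of radius $D$ in a Hilbert space, when a bounded oracle returns one element of $T(y)$ per call. We assume that the values of $T$ at distance $r$ from any point $x$ lie within $Lr$ of a subspace of dimension at most $k$. This subspace is unknown and may vary with $x$, and $T$ may be discontinuous. Put $\kappa=LD^2/\varepsilon$. We give a bundle method that reaches accuracy $\varepsilon$ in $k+k^{1/3}\kappa$ oracle calls, up to logarithmic factors, without knowing $k$ or $L$. We also prove that the cube root is the right dependence. In infinite dimension, for large $\kappa$, $k<\kappa^2$ and oracles bounded by $LD$, every deterministic method needs that many calls, again up to logarithmic factors. The upper bound rests on random elements of the enlargement of $T$. For these operators, the method also gives a black-box implementation of the hybrid proximal extragradient step, with an explicit cost.

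**Mathematics Subject Classifications (2020):** 47H05, 90C25, 90C60, 65K15.

**Key words:** maximal monotone operator, enlargement, bundle method, oracle complexity, lower bound.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. Our problem is to

$$\text{find } x\in X \text{ such that } 0\in T(x)+N_X(x). \tag{1.1}$$

Here $X\subset\operatorname{Dom}T$ is closed and convex, and $N_X$ is its normal cone operator. The set $X$ is known and lies in the ball of radius $D$ around a point $x^0\in X$. The operator is accessible only through an oracle which, given $y\in X$, returns one $v\in T(y)$ with $\|v\|\le M$. We measure cost by the number of oracle calls.

The enlargement of Burachik, Iusem and Svaiter [1] is

$$T^{e}(y)=\{v \mid \langle w-v,z-y\rangle\ge -e \text{ for all } z\in\mathcal H,\ w\in T(z)\}.$$

We call $\bar y\in X$ an *$\varepsilon$-solution* if $0\in (T+N_X)^\varepsilon(\bar y)$, that is, if

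$$\langle w,\bar y-z\rangle\le\varepsilon\quad\text{for all } z\in X,\ w\in T(z). \tag{1.2}$$

Solodov and Svaiter [19] showed that an exact proximal step from $x$ can be replaced by the step $x-cv$, provided that

$$v\in T^e(y),\qquad \|cv+y-x\|^2+2ce\le\sigma^2\|y-x\|^2 \tag{1.3}$$

for some $y$, some $e\ge0$ and a fixed $\sigma<1$. Their two implementations need either a splitting with a computable resolvent, or a Jacobian. They close by suggesting that elements of $T^e$ be generated algorithmically, as in bundle methods. Convergent methods of this kind exist [3, 15]. The question addressed here is how fast such a method can be on a discontinuous operator whose structure is hidden from it.

Three bounds are classical. Writing

$$\kappa=LD^2/\varepsilon,$$

an $L$-Lipschitz operator needs $O(\kappa)$ calls [14, 16]. A general bounded operator needs $O(M^2D^2/\varepsilon^2)$ calls [18]. In $\mathbb R^k$, cutting planes need a number of calls that is nearly linear in $k$ and logarithmic in $1/\varepsilon$ [17].

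Many problems fit none of these bounds well. They are high-dimensional and nonsmooth, but near each point they are nonsmooth in only a few directions. In convex minimization this observation underlies the local $\mathcal{VU}$ theory [10, 13]. Global bounds for functions with finitely many unknown smooth pieces were obtained recently by Zhang and Sra [22] and Lin and Zhang [11, 12]. Their methods use function values, and their bounds multiply the smooth complexity by at least the number of pieces. Gladin [8] gives a cutting-plane method that discovers relevant directions adaptively. We know of no published counterpart of these results for monotone operators whose directions of nonsmoothness vary from point to point.

We assume that for each $x$ there is a subspace $V_x$ of dimension at most $k$ such that

$$\operatorname{dist}(v,V_x)\le L\|y-x\|\quad\text{for all } y\in\mathcal H,\ v\in T(y). \tag{1.4}$$

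There are two natural guesses for the complexity. It could be $k\kappa$, if each of $\kappa$ proximal steps requires a new $k$-dimensional search. It could be $k+\kappa$, if that search is paid for only once. Both guesses are wrong. For $M=LD$, large $\kappa$ and $k<\kappa^2$, we prove that the deterministic complexity on a ball of an infinite-dimensional space lies between constant multiples of

$$k+\frac{k^{1/3}\kappa}{(\ln\kappa)^{1/3}}\qquad\text{and}\qquad k\ln\kappa+k^{1/3}\kappa\,(\ln\kappa)^{1/2}.$$

Our algorithm is a proximal version of the inscribed ellipsoid method [21], and Lemma 4.1 adapts Khachiyan's volume argument [9]. Its objective is a relative entropy between Gaussian measures, as in confidence-weighted learning [7]. Log-determinant potentials are familiar from online learning [6]. The lower bound uses the resisting oracle technique of [18, 5].

There are two new ingredients. The first is an argument showing that kinks met at different places reappear together in the enlargement at an averaged point, where (1.4) limits them. The second is a monotone operator for which this limitation is essentially the only one.

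Section 2 collects the facts we need about enlargements and condition (1.4). Section 3 states the algorithm and the two theorems, and Section 4 proves them. Section 5 treats criterion (1.3) and problems with an error bound.

## 2. The Enlargement and Nonsmoothness of Finite Rank

**DEFINITION 2.1.** Let $k\ge1$ and $L>0$. A maximal monotone operator belongs to $\mathcal M(k,L)$ if for every $x\in\mathcal H$ there is a subspace $V_x$, with $\dim V_x\le k$, for which (1.4) holds.

It is enough to check the condition on a selection.

**LEMMA 2.2.** *If a monotone map $F:\mathcal H\to\mathcal H$ satisfies (1.4), so does every monotone extension $T$ of $F$.*

*Proof.* Let $v\in T(y)$, let $h\perp V_x$ be a unit vector, and let $t>0$. Then $\langle v,h\rangle\le\langle F(y+th),h\rangle\le L\|y+th-x\|$. Let $t\to0$. □

The class contains the following maximal monotone operators.

- An $L$-Lipschitz operator, with $k=1$. Also any operator on $\mathbb R^k$, with any $L$.
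- An operator with a selection that is $L$-Lipschitz on each of $k$ sets covering $\mathcal H$. Extend the pieces to $\mathcal H$ by Kirszbraun's theorem, and let $V_x$ be the span of their values at $x$.
- An operator with $T(y)\subset A(y)+B(y)C$, where $C\subset\mathbb R^{k-1}$ is bounded, and the vector $A(y)$ and the linear map $B(y)$ are Lipschitz in $y$. Take $V_x=\mathbb RA(x)+\operatorname{range}B(x)$.

The last example covers convex-concave saddle problems and monotone games whose nonsmooth terms are Lipschitz functions of a few quantities with Lipschitz gradients. One such term is the largest eigenvalue of a small matrix. In this example there may be infinitely many pieces, and $V_x$ may rotate with $x$.

A *bundle* is a finite family of pairs $(y^t,v^t)$ with $y^t\in X$ and $v^t\in T(y^t)$. Define

$$g_t(z)=\langle v^t,y^t-z\rangle,\qquad \pi_{it}=\langle v^i-v^t,y^i-y^t\rangle=g_i(y^t)+g_t(y^i)\ge0 .$$

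For a probability vector $\alpha$, put

$$\bar y=\sum_t\alpha_ty^t,\qquad \bar v=\sum_t\alpha_tv^t,\qquad e=\sum_{i<t}\alpha_i\alpha_t\pi_{it},\qquad \operatorname{gap}(\alpha)=\max_{z\in X}\sum_t\alpha_tg_t(z).$$

The first assertion below is the transportation formula of [2]. The gap is the accuracy certificate of [17].

**LEMMA 2.3.** *We have $\bar v\in T^e(\bar y)$. If $\operatorname{gap}(\alpha)\le\varepsilon$, then $\bar y$ is an $\varepsilon$-solution and $e\le\varepsilon$. If, in addition, $X$ contains the ball of radius $\rho$ around a zero of $T$, then $\|\bar v\|\le\varepsilon/\rho$.*

*Proof.* Expanding the inner products gives

$$\sum_t\alpha_tg_t(z)=e+\langle\bar v,\bar y-z\rangle. \tag{2.1}$$

For $w\in T(z)$, the left side is at least $\langle w,\bar y-z\rangle$ by monotonicity. This gives $\bar v\in T^e(\bar y)$ and (1.2). Taking $z=\bar y$ gives $e\le\varepsilon$. At a zero $x^*$ of $T$, expression (2.1) is nonnegative. Evaluating it at $x^*-\rho\bar v/\|\bar v\|$ gives the last assertion. □

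Next, (1.4) passes to the enlargement. The first part of the following lemma is the known Brøndsted–Rockafellar property [4].

**LEMMA 2.4.** *Let $v\in T^e(y)$ and $a>0$. There are $y'$ and $v'\in T(y')$ with $\|y'-y\|\le\sqrt{e/a}$ and $\|v'-v\|\le\sqrt{ae}$. Consequently, if $T\in\mathcal M(k,L)$, then*

$$\operatorname{dist}(v,V_x)\le L\|y-x\|+2\sqrt{Le}\quad\text{for every } x\in\mathcal H. \tag{2.2}$$

*Proof.* By Minty's theorem, there are $y'$ and $v'\in T(y')$ with $v'+ay'=v+ay$. Then $-e\le\langle v'-v,y'-y\rangle=-a\|y'-y\|^2$, which gives both estimates. For (2.2), take $a=L$ and apply (1.4) to $(y',v')$. □

## 3. The Proximal Inscribed Ellipsoid Bundle Method

Let $\mathcal Q$ be the set of self-adjoint positive definite operators $Q$ for which $Q-I$ has finite rank. Given $s>0$, define

$$\Phi(y,Q)=\|y-x^0\|^2/s^2+\operatorname{tr}(Q-I)-\ln\det Q\ \ge 0.$$

**ALGORITHM 3.1.**

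*Initialization:* Choose an integer budget $N\ge1$. Set $s^2=10D^2/N$, $y^0=x^0$, $Q_0=I$ and $\Phi_0=0$.

*Iteration:* For $t=0,1,\dots$

1. Call the oracle to obtain $v^t\in T(y^t)$. If $v^t=0$, stop.
2. Let $(y^{t+1},Q_{t+1})$ minimize $\Phi$ over $X\times\mathcal Q$, subject to
$$s\langle Qv^i,v^i\rangle^{1/2}\le g_i(y),\qquad i=0,\dots,t. \tag{3.1}$$
Let $\Phi_{t+1}$ be the optimal value, or $+\infty$ if the problem is infeasible.
3. If $\Phi_{t+1}\ge N/5$, stop.

*Output:* A probability vector $\alpha$ minimizing the gap of the bundle, and the corresponding $(\bar y,\bar v,e)$.

Constraint (3.1) says that an ellipsoid centred at $y$ lies in all the half-spaces $\{g_i\ge0\}$. Without the ellipsoid, Step 2 would project $x^0$ onto an intersection of half-spaces, as in [20].

In the variables $(y,Q^{1/2})$, Step 2 is a convex program, which we assume is solved exactly. To see that its minimum is attained, recall Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. We may therefore replace $Q$ by its compression to $\operatorname{span}\{v^0,\dots,v^t\}$, extended by the identity, without increasing $\Phi$ or affecting (3.1). On that span, $\operatorname{tr}(Q-I)-\ln\det Q$ has compact sublevel sets. Since $X$ is weakly compact, a feasible subproblem has a solution.

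The two theorems below are the main results. Recall that $\kappa=LD^2/\varepsilon$.

**THEOREM 3.1.** *Algorithm 3.1 makes at most $N$ oracle calls. There is an absolute constant $C$ such that, if $T\in\mathcal M(k,L)$ and*

$$N\ge C\Big(k^{1/3}\kappa\sqrt{\ln(2+\kappa)}+k\ln\big(2+\kappa+MD/\varepsilon\big)\Big), \tag{3.2}$$

*then its output satisfies $\operatorname{gap}(\alpha)\le\varepsilon$. In particular, $\bar y$ is an $\varepsilon$-solution.*

The gap is computable from the bundle. Running the algorithm with $N=1,2,4,\dots$ until the gap is at most $\varepsilon$ therefore achieves (3.2), up to a constant, with no knowledge of $k$, $L$ or $M$.

**THEOREM 3.2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, let $X$ be a ball of radius $D$, and suppose that $\kappa\ge\kappa_0$ and $1\le k<\kappa^2$. Consider a deterministic method that returns an $\varepsilon$-solution for every $T\in\mathcal M(k,L)$ with $\operatorname{Dom}T=\mathcal H$ and every oracle bounded by $LD$ on $X$. In the worst case, it makes at least*

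$$c_0\Big(k+\frac{k^{1/3}\kappa}{(\ln\kappa)^{1/3}}\Big)$$

*oracle calls. This holds even if it knows $k$ and $L$ and may query outside $X$.*

## 4. Complexity Analysis

### 4.1. THE UPPER BOUND

We write $w\otimes w$ for the operator $h\mapsto\langle w,h\rangle w$.

**LEMMA 4.1.** *Each execution of Step 2 gives $\Phi_{t+1}\ge\Phi_t+1/5$. Moreover, if $i<t$ and $\Phi_t<\infty$, then*

$$\|y^t-y^i\|^2\le s^2(\Phi_t-\Phi_i). \tag{4.1}$$

*Proof.* In the variables $(y,Q^{1/2})$, the feasible sets are convex and decreasing, and $\Phi-\|y-x^0\|^2/s^2$ is convex. Optimality of the $i$th iterate then gives (4.1).

For the first assertion, assume $\Phi_{t+1}<\infty$. Write $Q=Q_t$, $Q'=Q_{t+1}$ and $h=(y^t-y^{t+1})/(2s)$. All computations take place in a finite-dimensional subspace containing $h$, the $v^i$, and the ranges of $Q-I$ and $Q'-I$. Put

$$W=Q^{1/2},\qquad S=(W^{-1}Q'W^{-1})^{1/2},\qquad G=WSW.$$

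Then $G\preceq(Q+Q')/2$ and $\ln\det G=(\ln\det Q+\ln\det Q')/2$.

For $i<t$, let $a=g_i(y^t)/s$ and $a'=g_i(y^{t+1})/s$. By the Cauchy–Schwarz inequality,

$$\langle Gv^i,v^i\rangle\le\|Wv^i\|\,\|SWv^i\|\le aa'=\Big(\frac{a+a'}2\Big)^2-\langle v^i,h\rangle^2 .$$

Hence both $(Q+Q'+2G)/4$ and $G+h\otimes h$, paired with the midpoint of $y^t$ and $y^{t+1}$, are feasible for the problem defining $\Phi_t$. At the midpoint, the first term of $\Phi$ equals the average of its values at the endpoints minus $\|h\|^2$. Comparing the two candidates with the optimum gives

$$\Phi_{t+1}-\Phi_t\ge2\sum_d\ln\frac{(1+d)^2}{4d},\qquad \Phi_{t+1}-\Phi_t\ge2\ln\big(1+\langle G^{-1}h,h\rangle\big), \tag{4.2}$$

where $d$ runs over the eigenvalues of $S$. Every term of the sum is nonnegative.

The new constraint reads $\langle Q'v^t,v^t\rangle^{1/2}\le2\langle v^t,h\rangle$. Since $v^t\neq0$, it implies $\langle Q'^{-1}h,h\rangle\ge1/4$. If some $d\le1/2$, use the first inequality in (4.2). Otherwise $G^{-1}\succeq Q'^{-1}/2$, and we use the second. In both cases the increase is at least $2\ln(9/8)>1/5$. □

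Thus the algorithm stops after $n\le N$ calls. From now on the bundle is the final one, indexed by $t<n$, and $\eta$ is the gap of the output. We assume $\eta>0$. Then no $v^t$ vanishes, and so $\Phi_n\ge N/5$.

**LEMMA 4.2.** *Suppose that $z\in X$ and $\theta_t>0$ satisfy $g_t(z)\ge\eta/(2\theta_t)$ for all $t$. Put $w^t=2s\theta_tv^t/\eta$. Then*

$$\ln\det\Big(I+\sum_t w^t\otimes w^t\Big)\ge N/10 .$$

*Proof.* Let $Q=(I+\sum_t w^t\otimes w^t)^{-1}$. Then $\langle Qw^t,w^t\rangle\le1$, so $(z,Q)$ satisfies all the constraints. Since $Q\preceq I$, we get $N/5\le\Phi(z,Q)\le N/10-\ln\det Q$. □

The next lemma chooses the $\theta_t$ so that the products $\pi_{it}$ are small on average.

**LEMMA 4.3.** *There are $\theta_t\in(0,1]$, a point $z\in X$ and an index $b$ such that $g_t(z)\ge\eta/(2\theta_t)$ for all $t$, and*

$$\sum_{i<t}\theta_i\theta_t\pi_{it}\le N^2\eta,\qquad\sum_t\theta_t\pi_{bt}\le2N\eta. \tag{4.3}$$

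*Proof.* By the minimax theorem, some $z^0\in X$ has $g_t(z^0)\ge\eta$ for all $t$. Let $z^1$ maximize $\sum_t\ln g_t$ over $X$, and put $\beta_t=\eta/g_t(z^1)$. The optimality condition gives

$$\sum_t\beta_tg_t(x)\le n\eta\le N\eta\quad\text{for all }x\in X.$$

Taking $x=z^0$ shows that $\sum_t\beta_t\le N$. With $\alpha$ the output of the algorithm, it follows that

$$\sum_{i<t}\beta_i\beta_t\pi_{it}=\sum_i\beta_i\sum_t\beta_tg_t(y^i)\le N^2\eta,$$

$$\sum_i\alpha_i\sum_t\beta_t\pi_{it}=\sum_i\alpha_i\sum_t\beta_tg_t(y^i)+\sum_t\beta_t\sum_i\alpha_ig_i(y^t)\le2N\eta .$$

So some index $b$ has $\sum_t\beta_t\pi_{bt}\le2N\eta$. Take $z=(z^0+z^1)/2$ and $\theta_t=\min\{\beta_t,1\}$. Then $g_t(z)\ge(\eta+\eta/\beta_t)/2\ge\eta/(2\theta_t)$. Since $\pi_{it}\ge0$, replacing $\beta$ by $\theta$ preserves both estimates. □

We also use a consequence of Fischer's inequality. Let $A\succeq0$ have finite rank, let $U$ be a finite-dimensional subspace, and let $P$ be the projection onto $U^\perp$. Then

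$$\ln\det(I+A)\le\dim U\,\ln(1+\operatorname{tr}A)+\ln\det(I+PAP), \tag{4.4}$$

and the last term is at most $\operatorname{tr}(PAP)$.

*Proof of Theorem 3.1.* Suppose that $\eta>\varepsilon$. Take $\theta_t$ and $b$ from Lemma 4.3, and $w^t$ from Lemma 4.2. Set

$$\Lambda=1+\lceil\ln(1+40\kappa^2)\rceil,\qquad j=\lceil k^{1/3}\rceil,\qquad m=300j^2\Lambda,\qquad\nu=\lceil N/m\rceil .$$

For $C$ large, (3.2) gives $N\ge mj$. Thus $\nu\ge j$ and $N\le m\nu\le2N$.

*Step 1: splitting the determinant.* Let $u^t$ be the projection of $w^t$ onto $V_{x^0}^\perp$. By (1.4),

$$\|u^t\|^2\le40\theta_t^2\kappa^2/N. \tag{4.5}$$

For a set $S$ of indices, put $\Gamma(S)=\ln\det(I+\sum_{t\in S}u^t\otimes u^t)$. Let

$$\gamma_t=\ln\Big(1+\Big\langle\big(I+\sum_{i<t}u^i\otimes u^i\big)^{-1}u^t,u^t\Big\rangle\Big).$$

By the rank-one determinant formula, $\Gamma(S)\ge\sum_{t\in S}\gamma_t$, with equality when $S$ contains all indices. Also $\gamma_t\le\min\{\|u^t\|^2,\Lambda\}$. Lemma 4.2 and (4.4) give

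$$N/10\le k\ln(1+40M^2D^2/\varepsilon^2)+\sum_t\gamma_t. \tag{4.6}$$

*Step 2: forming groups.* Say that $t$ has level $l\ge0$ if $2^{-l-1}<\theta_t\le2^{-l}$. Discard the levels with $40\kappa^24^{-l}\le1$. By (4.5), they contribute at most $1$ to $\sum_t\gamma_t$.

At most $\Lambda$ levels remain. List the indices of each in increasing order, cut the list into consecutive groups of $m$ indices, and discard the remainder. These remainders contribute at most $m\Lambda^2$ in total.

For a group $G$ of level $l$, put $\omega_G=2^{-l-1}$, so that $\omega_G\le\theta_t\le2\omega_G$ on $G$. Let $r_G$ be the largest distance from the first point $y^t$ of the group to its other points. Groups of one level occupy disjoint intervals of time. By (4.1), their $r_G^2$ sum to at most $s^2N/5=2D^2$. Summing over levels,

$$\sum_G\omega_G^2r_G^2\le D^2. \tag{4.7}$$

Add empty groups, with $\omega_G=0$, until there are exactly $\nu$ groups. Empty groups are omitted from the sums below.

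*Step 3: a random element of the enlargement.* Choose a set $J$ of $j$ groups uniformly at random. In each nonempty $G\in J$, choose an index $t(G)$ uniformly and independently. Define

$$(\tilde y,\tilde v)=\sum_{G\in J}\frac{\omega_G}{j}\,\big(y^{t(G)},v^{t(G)}\big)+\Big(1-\sum_{G\in J}\frac{\omega_G}j\Big)\big(y^b,v^b\big).$$

By Lemma 2.3, $\tilde v\in T^{\tilde e}(\tilde y)$, where $\tilde e$ is the quantity $e$ of this convex combination. A given group belongs to $J$ with probability $j/\nu$, and two given groups do so with probability at most $(j/\nu)^2$. Hence (4.3) gives

$$\mathbb E\,\tilde e\le\frac1{(m\nu)^2}\sum_{i<t}\theta_i\theta_t\pi_{it}+\frac1{m\nu}\sum_t\theta_t\pi_{bt}\le3\eta. \tag{4.8}$$

*Step 4: applying the rank condition at the averaged point.* Fix $J$, write $\mathbb E_J$ for the conditional expectation, and let $x_J=\mathbb E_J\tilde y$. Let $U$ be spanned by $V_{x^0}$, $V_{x_J}$ and the vectors $\sum_{t\in G}v^t$ for $G\in J$. Then $\dim U\le2k+j\le3j^3$. Let $P$ be the projection onto $U^\perp$.

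Given $J$, the vectors $Pv^{t(G)}$ are independent and have mean zero. The points $y^{t(G)}$ are independent too. Therefore

$$\mathbb E_J\|P\tilde v\|^2\ge\frac1{j^2m}\sum_{G\in J}\omega_G^2\sum_{t\in G}\|Pv^t\|^2,\qquad \mathbb E_J\|\tilde y-x_J\|^2\le\frac1{j^2}\sum_{G\in J}\omega_G^2r_G^2 .$$

On the other hand, (2.2) gives $\|P\tilde v\|^2\le2L^2\|\tilde y-x_J\|^2+8L\tilde e$. For $t\in G$, we have $\|Pu^t\|=\|Pw^t\|\le4s\omega_G\|Pv^t\|/\eta$. Combining these estimates with (4.4) and (4.5),

$$\sum_{G\in J}\sum_{t\in G}\gamma_t\le\Gamma\Big(\bigcup_{G\in J}G\Big)\le3j^3\Lambda+\frac{16s^2m}{\eta^2}\Big(2L^2\sum_{G\in J}\omega_G^2r_G^2+8Lj^2\,\mathbb E_J\tilde e\Big).$$

Take expectations over $J$, multiply by $\nu/j$, and use (4.7) and (4.8). This yields

$$\sum_G\sum_{t\in G}\gamma_t\le\frac N{50}+\frac{320\,m\kappa^2}N+7680\,j\kappa .$$

*Step 5: conclusion.* By (4.6) and Step 2,

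$$\frac{2N}{25}\le k\ln\Big(1+\frac{40M^2D^2}{\varepsilon^2}\Big)+1+m\Lambda^2+\frac{320\,m\kappa^2}N+7680\,j\kappa. \tag{4.9}$$

Now $j^3\le8k$ and $\sqrt m=O(j\sqrt\Lambda)$. Also

$$m\Lambda^2\le300(j^3+j\Lambda^6)=O(k+j\kappa).$$

So if $C$ in (3.2) is large enough, each of the five terms on the right of (4.9) is at most $N/100$. This is a contradiction. □

### 4.2. THE LOWER BOUND

A map $F:\mathbb R^d\to\mathbb R^d$ is a *chain* if, whenever $y$ vanishes in all coordinates from the $t$th on, $F(y)$ vanishes in all coordinates after the $t$th. The next lemma is standard [18, 5].

**LEMMA 4.4.** *Let $F$ be a chain, let $\mathcal H$ be infinite-dimensional, and consider a deterministic method making at most $N<d$ calls. There is a linear isometry $U:\mathbb R^d\to\mathcal H$ such that, for the oracle $UFU^*$, the output $\bar y$ satisfies $(U^*\bar y)_t=0$ for all $t>N$.*

*Proof.* After the $t$th query, choose the $t$th column of $U$ to be a unit vector orthogonal to the earlier columns and to all queries so far. By the chain property, the answer depends only on the first $t$ columns. When the method stops, choose the remaining columns orthogonal also to $\bar y$. □

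The hard operator has $n$ blocks, each of which takes about $\mu^2$ calls to traverse. A unit of mass is distributed among the blocks, and the distribution is a Lipschitz function of $y$. A block is nonsmooth only if it receives more than about a fraction $1/\mu$ of the mass left by the preceding blocks. So only a few blocks are nonsmooth at any one point.

**PROPOSITION 4.5.** *Let $\mu\ge1$ and $n\ge2$ be integers. Split $\mathbb R^d$, where $d=n(\mu^2+1)$, into $n$ consecutive blocks of equal size. There is a monotone chain $F$ on $\mathbb R^d$ with the following properties.*

1. *$F$ satisfies (1.4) with $L=400\mu$ and subspaces of dimension at most $2\mu^3\ln(1+8n)$. If $\mu=1$, dimension one suffices.*
2. *$\|F\|\le4\mu D_0$ on the ball of radius $D_0=2\sqrt n$ around the origin.*
3. *This ball contains a point $z$ such that $\langle F(z),y-z\rangle\ge1/2$ for every $y$ in the ball whose last block vanishes.*

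*Proof. Construction.* Put $\tau=1/(8n)$. Write the $i$th block of $y$ as $y_i=(x_i,a_i)\in\mathbb R^{\mu^2}\times\mathbb R$, and let

$$\xi_i=Ey_i:=4(\mu x_i,a_i).$$

Thus $E$ is diagonal and has norm $4\mu$. We use auxiliary variables $R=(R_1,\dots,R_{n-1})$ in the polytope

$$\mathcal R=\{1=R_0\ge R_1\ge\dots\ge R_{n-1}\ge R_n=0\}.$$

For $(y,R)\in\mathbb R^d\times\mathcal R$ and $1\le i\le n$, define

$$\lambda_i=R_{i-1}-R_i,\qquad\sigma_i=\min\{\lambda_i,(R_{i-1}+\tau)/\mu\},$$

$$h_i=\min_j\xi_{ij}+\mu\sigma_i,\qquad c_i=h_i-R_{i-1}.$$

Note that $c_i\le\min_j\xi_{ij}+\tau$.

The mass $\lambda_i$ is divided between two nonnegative vectors $p_i,q_i\in\mathbb R^{\mu^2+1}$. The vector $p_i$ places the mass $\lambda_i-\sigma_i$ on the first coordinate at which $\xi_i$ is smallest. The vector $q_i$ consists of the decrements of a running minimum:

$$\rho_{i0}=h_i,\qquad\rho_{ij}=\min\{\rho_{i,j-1},\xi_{ij}\},\qquad q_{ij}=(\rho_{i,j-1}-\rho_{ij})/\mu .$$

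Its entries sum to $\sigma_i$. For $i<n$, set

$$A_i(y,R)=-E(p_i+q_i)+\big(0,\ \mu(a_i-R_i)\big),$$

$$B_i(y,R)=\mu(R_i-a_i)+\tau+c_{i+1}-c_i+\sigma_{i+1},$$

and let $A_n(y,R)=-E(p_n+q_n)$. We will define $F(y)=A(y,R(y))$, where $R(y)\in\mathcal R$ solves

$$\langle B(y,R(y)),R'-R(y)\rangle\ge0\quad\text{for all }R'\in\mathcal R. \tag{4.10}$$

*Monotonicity.* Let $\Delta$ denote the difference between the values at two pairs $(y,R)$. The number

$$\xi_{ij}+\tau-c_i=\big(\xi_{ij}-\min_l\xi_{il}\big)+(R_{i-1}+\tau-\mu\sigma_i)$$

is nonnegative, and it vanishes if $p_{ij}>0$. This complementarity gives

$$\langle\Delta p_i,\Delta\xi_i\rangle\le(\Delta\lambda_i-\Delta\sigma_i)\Delta c_i .$$

Likewise $\xi_{ij}-\rho_{ij}\ge0$, with equality if $q_{ij}>0$. Since $\rho_{ij}=h_i-\mu\sum_{l\le j}q_{il}$,

$$\langle\Delta q_i,\Delta\xi_i\rangle\le\Delta\sigma_i\Delta h_i-\mu\sum_{l\le j}\Delta q_{il}\Delta q_{ij}\le\Delta\sigma_i(\Delta c_i+\Delta R_{i-1}).$$

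Here we used that the double sum equals $\big((\Delta\sigma_i)^2+\|\Delta q_i\|^2\big)/2$. Summation by parts, with $\Delta R_0=\Delta R_n=0$, now gives

$$\begin{aligned}\langle\Delta A,\Delta y\rangle+\langle\Delta B,\Delta R\rangle&=\mu\sum_{i<n}(\Delta a_i-\Delta R_i)^2\\&\quad+\sum_{i\le n}\big(\Delta\lambda_i\Delta c_i+\Delta\sigma_i\Delta R_{i-1}-\langle\Delta p_i+\Delta q_i,\Delta\xi_i\rangle\big)\\&\ge\mu\sum_{i<n}(\Delta a_i-\Delta R_i)^2 .\end{aligned} \tag{4.11}$$

Taking $\Delta y=0$ shows that the continuous map $B(y,\cdot)$ is $\mu$-strongly monotone. So (4.10) has a unique solution. Along solutions, $\langle\Delta B,\Delta R\rangle\le0$. Hence (4.11) shows that $F$ is monotone.

*Chain property.* Suppose that $y$ vanishes from the $t$th coordinate on, and that this coordinate lies in block $i$. Then $a_i=0$, so $\min_j\xi_{ij}\le0$.

We claim that $R_l(y)=0$ for $l\ge i$. This is trivial for $i=n$. For $i<n$, let $\hat R$ solve (4.10) on the face of $\mathcal R$ where these coordinates vanish. At $(y,\hat R)$ we have $c_i\le\tau$, and $c_l=\sigma_l=0$ for $l>i$. Hence $B_l\ge0$ for $i\le l<n$. Every $R'\in\mathcal R$ is a point of the face plus a nonnegative vector supported on these coordinates. Thus $\hat R$ solves (4.10) on all of $\mathcal R$, which proves the claim.

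It follows that the blocks of $F(y)$ after the $i$th vanish, and that the $i$th block is $-E(p_i+q_i)$. By their definitions, $p_i$ and $q_i$ vanish after the $t$th coordinate.

*Property 1.* All Lipschitz constants below refer to the Euclidean norms of whole vectors. For fixed $R$, the map $B$ is $9\mu$-Lipschitz in $y$. By strong monotonicity, $R(y)$ is $9$-Lipschitz. Consequently, as functions of $y$, the vector $\lambda$ is $18$-Lipschitz, both $\sigma$ and $\lambda-\sigma$ are $27$-Lipschitz, and $h$ is $31\mu$-Lipschitz.

The map $(h_i,\xi_i)\mapsto\mu q_i$ is continuous and piecewise linear. On each piece, its nonzero entries are the differences of consecutive members of a fixed subsequence of its arguments. It is therefore $2$-Lipschitz, and $q$ is $70$-Lipschitz in $y$. Hence

$$F(y)=F_0(y)-(Ep_i)_{i\le n},$$

where $F_0$ is $290\mu$-Lipschitz.

Fix a point $y'$, and call block $i$ *active* if $\lambda_i>\sigma_i$ at $y'$. For an active block,

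$$R_i+\tau<(1-1/\mu)(R_{i-1}+\tau).$$

The numbers $R_i+\tau$ decrease from $1+\tau$ to $\tau$. So at most $\mu\ln(1+8n)$ blocks are active, and none is active if $\mu=1$.

Let $V_{y'}$ be spanned by $F_0(y')$ and the coordinate vectors of the active blocks. Its dimension is as claimed. On the other blocks, $\lambda-\sigma$ vanishes at $y'$. Since $\|Ep_i\|\le4\mu(\lambda_i-\sigma_i)$,

$$\operatorname{dist}(F(y),V_{y'})\le(290\mu+108\mu)\|y-y'\|\le400\mu\|y-y'\| .$$

*Property 2.* The entries of $p+q$ are nonnegative and sum to one. On the ball, therefore, $\|F(y)\|\le4\mu+\mu(D_0+\sqrt n)\le4\mu D_0$.

*Property 3.* Put $\beta=1+\tau/\mu$. Define $z$ by letting every entry of $\xi_i$ equal $4\beta$ for $i<n$, and every entry of $\xi_n$ equal $1$. Then $\|z\|^2\le2\beta^2n\le D_0^2$.

Take $R=(1,\dots,1)$. For $i<n$ we have $\sigma_i=0$ and $c_i=4\beta-1$. Hence $B_i=0$ for $i<n-1$, and

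$$B_{n-1}=c_n-c_{n-1}+\sigma_n\le(1+\tau)-3+1<0.$$

So this $R$ solves (4.10), and all the mass lies in the last block. Outside the last block, $F(z)$ has the entry $\tau$ in each coordinate $a_i$ and is zero elsewhere. If $\|y\|\le D_0$ and $y_n=0$, then

$$\langle F(z),y-z\rangle\ge\langle p_n+q_n,\xi_n\rangle-2D_0\tau\sqrt n=1-\tfrac12 .\qquad\square$$

*Proof of Theorem 3.2.* We may assume that $X$ is centred at the origin. Choose

$$\mu=\max\Big\{1,\Big\lfloor\Big(\frac{k}{2\ln(1+8\kappa)}\Big)^{1/3}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{\kappa}{4800\mu}\Big\rfloor .$$

Since $\mu\le\kappa^{2/3}$, we have $n\ge2$ if $\kappa_0$ is large. Take $F$ from Proposition 4.5, and put

$$\tilde F(y)=\frac{3\varepsilon D_0}{D}\,F\Big(\frac{D_0}{D}y\Big).$$

This monotone chain satisfies (1.4) with dimension at most $k$ and constant $4800\mu n\varepsilon/D^2\le L$. It is bounded by $LD$ on the ball of radius $D$. For every linear isometry $U$, Lemma 2.2 shows that a maximal monotone extension of $U\tilde FU^*$ belongs to $\mathcal M(k,L)$.

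Suppose the method makes at most $(n-1)(\mu^2+1)$ calls. By Lemma 4.4, there is a $U$ for which the last block of $U^*\bar y$ vanishes. By property 3, the left side of (1.2) is at least $3\varepsilon/2$ at the point $(D/D_0)Uz$. So the method fails. The number $(n-1)(\mu^2+1)$ is at least a constant times $\mu\kappa$, and hence at least a constant times $k^{1/3}\kappa/(\ln\kappa)^{1/3}$.

The term $k$ is classical [18]. On $\mathbb R^k$, let $f(y)=LD\max_t(-y_t)$, and select the subgradient given by the first maximizing index. This selection is a chain, and $\partial(f\circ U^*)\in\mathcal M(k,L)$. After at most $k-1$ calls, we can arrange that $(U^*\bar y)_k=0$. The point $z=(D/\sqrt k)U(1,\dots,1)$ and the subgradient $w=-LD\,Ue_k$ then give $\langle w,\bar y-z\rangle=LD^2/\sqrt k>\varepsilon$. The larger of the two lower bounds is at least half their sum. □

## 5. Some Applications

In this section $T\in\mathcal M(k,L)$ and $\operatorname{Dom}T=\mathcal H$. Algorithm 3.1 is always run with doubling budgets until a prescribed gap is reached.

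### 5.1. BLACK-BOX HYBRID PROXIMAL EXTRAGRADIENT STEPS

**COROLLARY 5.1.** *Let $c>0$ and $\sigma\in(0,1)$, and put $\chi=(1+cL)/\sigma^2$. Let $x$ satisfy $\delta:=\|x-(I+cT)^{-1}x\|>0$, and let $v$ be the oracle's answer at $x$. Suppose that the oracle is bounded by $M$ on the ball of radius $2c\|v\|$ around $x$. Then a triple satisfying (1.3) can be found, without knowing $k$, $L$, $M$ or $\delta$, in*

$$O\Big(\Big[k^{1/3}\chi\sqrt{\ln(2+\chi)}+k\ln\Big(2+\chi+\frac{cM}{\sigma^2\delta}\Big)\Big]\ln\Big(2+\frac{cM}\delta\Big)\Big)$$

*oracle calls.*

*Proof.* The operator $S(y)=cT(y)+y-x$ belongs to $\mathcal M(k+1,1+cL)$. Its zero $z$ satisfies $\|z-x\|=\delta\le c\|v\|$.

For $\rho=c\|v\|,\ c\|v\|/2,\dots$, apply the algorithm to $S$ on the ball of radius $2\rho$ around $x$, with $\varepsilon=\sigma^2\rho^2/48$. Use the resulting weights to form $(\bar y,\bar v,e)$ for $T$, and stop when (1.3) holds.

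We claim that this happens at the latest when $\delta\le\rho<2\delta$. Put $r=c\bar v+\bar y-x$. Lemma 2.3, applied to $S$, gives $\|r\|\le\varepsilon/\rho$ and $ce\le\varepsilon$. Hence

$$\|r\|^2+2ce\le3\varepsilon\le\sigma^2\delta^2/4.$$

The proof of [19, Lemma 2.2] shows that $\|\bar y-z\|^2\le\|r\|^2+2ce$. So $\|\bar y-x\|\ge\delta/2$, and (1.3) follows. There are at most $1+\log_2(cM/\delta)$ trials, and Theorem 3.1 bounds the cost of each. □

Thus, for these operators and an oracle that is bounded on bounded sets, every step of the method of [19] from a nonsolution can be carried out using oracle calls alone.

### 5.2. PROBLEMS WITH AN ERROR BOUND

The next hypothesis is a global form of the one that gives linear convergence in [19]. It does not require the solution to be unique.

**COROLLARY 5.2.** *Suppose that $Z=T^{-1}(0)$ is nonempty and that $\operatorname{dist}(y,Z)\le\gamma\|v\|$ whenever $v\in T(y)$. Let $\gamma>0$ and $\rho_0\ge\operatorname{dist}(x^0,Z)$ be known. Suppose that the oracle is bounded by $M$ on the ball of radius $4\rho_0$ around $x^0$. Then, for $0<\delta\le\rho_0/2$, a point within $\delta$ of $Z$ can be found in*

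$$O\Big(\Big[k^{1/3}\gamma L\sqrt{\ln(2+\gamma L)}+k\ln\Big(2+\gamma L+\frac{\gamma M}\delta\Big)\Big]\ln\frac{\rho_0}\delta\Big)$$

*oracle calls.*

*Proof.* Suppose that $\operatorname{dist}(x,Z)\le\rho$. Run the algorithm on the ball of radius $2\rho$ around $x$, with $\varepsilon=\rho^2/(25\gamma)$. Then $\kappa=100\gamma L$. Lemma 2.3 gives $e\le\varepsilon$ and $\|\bar v\|\le\varepsilon/\rho$. Lemma 2.4 with $a=1/\gamma$, together with the error bound, gives

$$\operatorname{dist}(\bar y,Z)\le2\sqrt{\gamma\varepsilon}+\gamma\varepsilon/\rho<\rho/2 .$$

Restart from $\bar y$ with $\rho/2$. All the balls used lie within $4\rho_0$ of $x^0$, and $\lceil\log_2(\rho_0/\delta)\rceil$ runs suffice. □

The number of calls is polylogarithmic in $1/\delta$ and independent of the dimension, even when $T$ is discontinuous at its zeros.

## 6. Concluding Remarks

For monotone operators that are nonsmooth in at most $k$ directions near each point, in the sense of (1.4), a bundle method retains the $1/\varepsilon$ rate of the extragradient method up to logarithmic factors. The price is a factor $k^{1/3}$ and an additive term $k$. In the setting of Theorem 3.2, no deterministic method avoids either cost by more than a logarithmic factor.

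Three questions remain open. The leading terms in Theorems 3.1 and 3.2 differ by a factor $(\ln\kappa)^{5/6}$. The lower bound is proved only for deterministic methods. Finally, Algorithm 3.1 keeps the whole bundle and solves a convex program at each step, and we do not know whether a compressed bundle can achieve the same bound.
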